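# Root-n estimation of a quantile-specific index without smooth coefficient functions, when the single-index coefficient model holds across levels

Claude

*Autonomous unpublished manuscript*

**Abstract** In the quantile single-index coefficient model (SICM), both the index and the coefficient functions may change with the quantile level. Known root-$n$ results for such an index need smooth coefficient functions. We show that no smoothness, and not even continuity, is needed when the model holds on a sufficiently wide interval of levels, for instance at all levels. The dimensions are fixed. On a fixed region we assume a smooth positive design density, a conditional response density that is bounded above and below and has two bounded derivatives in the response, and a target quantile that changes by a fixed amount along the first index variable. The minimax rate for the index is then $n^{-1/2}$, uniformly over bounded measurable coefficient functions and over index paths. Without the two derivatives we obtain the upper bound $(\log n/n)^{1/3}$. In contrast, no estimator is uniformly consistent if the model is assumed at only finitely many levels, or if the unknown design density is only bounded above and below. The estimator rests on a conservation law satisfied by the conditional distribution function.

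**Keywords** Single-index coefficient model · Quantile regression · Minimax rate · Noncrossing · Conservation law · Variable selection

## 1 Introduction

Let $q_t(x,z)$ be the conditional $t$th quantile of a response $Y$ given $X=x\in\mathbb R^p$ and $Z=z\in\mathbb R^d$, where $p\ge2$ and the first entry of $Z$ is one. The quantile single-index coefficient model (SICM) at level $t$ is

$$q_t(x,z)=g_t(x^T\theta_t)^Tz,\qquad \|\theta_t\|=1, \tag{1}$$

with an unknown index $\theta_t$ and an unknown vector $g_t$ of coefficient functions. The case $d=1$ is single-index quantile regression.

Zhao et al. (2017) studied (1) with twice differentiable coefficient functions. Their main conclusion was that the index can be estimated at the parametric rate without undersmoothing. They fit the model at several levels in order to describe the conditional distribution. In their analysis of the Boston housing data, both the index and its zero pattern change with the level.

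A differentiable link is assumed in all root-$n$ results for a quantile-specific index that we know of. These include Chaudhuri et al. (1997), Wu et al. (2010), Kong and Xia (2012), Ma and He (2016) and Li and Lv (2018). The obstacle is that a quantile is a nonlinear functional, so it is estimated locally before it is averaged over the covariates.

This obstacle is absent for a conditional mean, or when one index governs the whole conditional law. In those cases integration by parts or symmetry of the design gives the index without estimating the link (Stoker 1986; Li and Duan 1989; Na et al. 2019). When $\theta_t$ varies with $t$, such methods mix the indices of different levels. The order-constrained model of Balabdaoui et al. (2023) also has a common index. Work on several levels at once has mainly treated noncrossing as a constraint to impose on the fit (Chernozhukov et al. 2010; Yang and Tokdar 2017; Jiang and Yu 2023).

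In this paper we ask whether the parametric rate depends on the smoothness of $g_t$ at all. The answer is decided by the set of levels at which (1) holds. Fix a target level $\tau$. Suppose that, on a fixed region, the design density is smooth and positive, the conditional density of $Y$ is bounded above and below, and $q_\tau$ is bounded and changes by a fixed amount along $x_1$.

- If (1) holds at all levels and the conditional density has two bounded derivatives in $y$, then $\theta_\tau$ can be estimated at the optimal rate $n^{-1/2}$, uniformly over measurable coefficient functions. The interval of levels in condition A.2 of the Appendix is enough.
- If (1) holds at those levels and the conditional density is not assumed smooth, the rate $(\log n/n)^{1/3}$ is still attainable.
- If (1) is assumed at finitely many levels only, no estimator is uniformly consistent, even with a known design and a smooth conditional density.

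The assumptions of the first result do not place $g_\tau$ in any smoothness class, as the examples in Sect. 5 show. Noncrossing gives only a trade-off: the coefficient functions can be rough at a given scale only if the index turns by no more than that scale over the nearby levels. The difficult case is an index that turns too fast to be treated as constant and too slowly to make $g_\tau$ well estimable. We handle it with a new estimating function, supported on a monotone staircase, whose bias is controlled however rough $g_\tau$ is.

Several tools are borrowed. Weighting by an inverse design density follows Ruud (1986) and Delyon and Portier (2016). The average derivative functional in Step 4 is that of Chaudhuri et al. (1997). Separating ridge functions by directional differencing is classical (Diaconis and Shahshahani 1984). Decomposing a conservation law into level sets is the idea of the kinetic formulation (Lions et al. 1994). The lower bounds use rapidly varying mixtures, as in Robins and Ritov (1997) and Shah and Peters (2020).

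Section 2 constructs the estimator and Sect. 3 states the upper and lower bounds. Section 4 treats variable selection, and Sect. 5 gives examples. The conditions and proofs are in the Appendix.

## 2 Estimation methodology

We observe $n$ independent copies of $(X,Z,Y)$. Let $\mathcal B$ be the closed unit ball of $\mathbb R^p$, and let $\mathcal Z_\eta=\{1\}\times[-\eta,\eta]^{d-1}$, with center $z^0$. All assumptions concern the region $\mathcal D=\mathcal B\times\mathcal Z_1$ and involve one constant $M$. Integrals in $z$ are over its last $d-1$ entries. Write $\pi(x,z)$ for the design density and $F(y|x,z)$ for the conditional distribution function.

Split $x=(x_1,w)$ with $w\in\mathbb R^{p-1}$. When the first entry $\theta_{t,1}$ is nonzero we take it positive and write

$$\theta_t=\frac{(1,b_t^T)^T}{(1+\|b_t\|^2)^{1/2}},\qquad q_t(x,z)=G_t(x_1+b_t^Tw)^Tz. \tag{2}$$

For a trial value $\vartheta$ of $b_\tau$, put $u=x_1+\vartheta^Tw$ and use $(u,w)$ as coordinates.

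The idea is as follows. By (1), the set $\{x:F(y|x,z)\ge t\}$ is a union of hyperplanes with normal $\theta_t$. Formally, for fixed $y$ and $z$,

$$\nabla_wF=\partial_uB(F),\qquad B'(t)=b_t-\vartheta. \tag{3}$$

The integral of $\nabla_wF$ along a horizontal segment of the $(u,y)$-plane therefore depends only on the endpoints, whatever the coefficient functions do in between. Along an increasing staircase only the vertical steps and the two ends remain, and the steps give a *positive* combination of the vectors $b_t-\vartheta$. We put the steps where the local quantile level is close to the target. Lemma 6 proves the form of (3) that we need.

Fix small constants $\delta,\eta>0$. Let $\kappa$ be a smooth probability density supported in $\{\|w\|\le\delta\}$, and let $\nu$ be the uniform density on $\mathcal Z_\eta$. For a width $h$, let $I_j=[jh,(j+1)h)$ and let $\mathcal J_h$ index the intervals that meet $[-1/4,1/4]$. Define the trapezoids

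$$\psi^h_{jk}(u)=h^{-1}\int_{-\infty}^u(\mathbf 1_{I_j}-\mathbf 1_{I_k}).$$

Divide the sample into four blocks of size $\lfloor n/4\rfloor$, with empirical means $\mathbb P_1,\dots,\mathbb P_4$. Put $m=p+d-1$. From blocks 1 and 3, compute kernel estimates $\hat\pi_1,\hat\pi_3$ of $\pi$, using bandwidth $n^{-1/(2m)}$ and a compactly supported Lipschitz kernel of order $m$. Let $\chi:\mathbb R\to[1/(2M),2M]$ have two bounded derivatives and satisfy $\chi(v)=1/v$ on $[1/M,M]$. Then

$$\hat L_1\varphi=\mathbb P_2[\chi(\hat\pi_1)\varphi]\qquad\text{and}\qquad \hat L_2\varphi=\mathbb P_4[\chi(\hat\pi_3)\varphi]$$

are independent estimates of $L\varphi=\iiint\varphi(x,z,y)F(dy|x,z)\,dx\,dz$.

The first three steps are defined for a level $s$ and a width $h$. Steps 1 and 2 are carried out for each $\vartheta$ in $\Theta_n=\{\vartheta\in n^{-1/2}\mathbb Z^{p-1}:\|\vartheta\|\le M\}$. Ties are broken by a fixed rule, and undefined quantities are set to zero.

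- **Step 1.** For $j\in\mathcal J_h$, let $K_j(x)=h^{-1}\mathbf 1\{u\in I_j\}\kappa(w)$. Choose $\hat\beta_j$ among the $\beta\in n^{-1}\mathbb Z^d$ with $\|\beta\|_1\le2$ to minimize
$$\big\|\mathbb P_2[K_j(X)\mathbf 1\{Z\in\mathcal Z_1\}Z(\mathbf 1\{Y\le\beta^TZ\}-s)]\big\|.$$
Let $\hat\alpha_j$ be the smallest $\alpha\in n^{-1}\mathbb Z\cap[-4,4]$ such that $\hat L_1[K_j\nu(\mathbf 1\{y\le\alpha+\hat\beta_j^Tz\}-s)]\ge0$. Put $\hat y_j(z)=\hat\alpha_j+\hat\beta_j^Tz$.

- **Step 2.** Let $j_-$ minimize and $j_+$ maximize $\hat y_j(z^0)$. For $j$ between $j_-$ and $j_+$ inclusive, and $u\in I_j$, define the staircase
$$\gamma(u,z)=\min\Big\{\hat y_{j_+}(z),\ \max_{i\text{ between }j_-\text{ and }j}\hat y_i(z)\Big\}.$$
Compute the vector
$$\hat\Gamma(\vartheta)=\hat L_2\big[\psi^h_{j_-j_+}(u)\,\nabla\kappa(w)\,\nu(z)\,\mathbf 1\{y\le\gamma(u,z)\}\big]. \tag{4}$$

- **Step 3.** The staircase estimator $\check b_s$ is the minimizer of $\|\hat\Gamma(\vartheta)\|$ over $\Theta_n$.

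The last two steps deal with an index that turns quickly. Put $t_n=n^{-0.13}$ and $h_n=n^{-0.366}$, and let $\rho_s(v)=v(s-\mathbf 1\{v<0\})$ be the check loss.

- **Step 4.** On $\mathcal D_1=\{|x_1|\le0.3,\|w\|\le\delta\}\times\mathcal Z_1$, let $\mathcal Q$ consist of the functions $G(x_1+\vartheta^Tw)^Tz$, truncated to $[-2,2]$. Here $\vartheta\in n^{-1}\mathbb Z^{p-1}$ with $\|\vartheta\|\le M$. On each interval $[jh_n,(j+1)h_n)$, the entries of $G(u)$ are quadratics in $u/h_n-j$ with coefficients in $n^{-1}\mathbb Z\cap[-n,n]$.

  For $s\in\{\tau-t_n,\tau,\tau+t_n\}$, let $\hat q_s$ minimize $\mathbb P_2[\mathbf 1_{\mathcal D_1}\rho_s(Y-q)]$ over $\mathcal Q$. Let $\hat\sigma$ be $(\hat q_{\tau+t_n}-\hat q_{\tau-t_n})/(2t_n)$ truncated to $[0,M]$. For each $\phi$ in the finite set $\Phi=\{\psi^\delta_{jk}(x_1)\kappa(w):j,k\in\mathcal J_\delta\}$, compute
$$\hat V(\phi)=\iint\nabla\phi\,\nu\,\hat q_\tau\,dx\,dz+\hat L_2\big[\nabla\phi\,\nu\,\hat\sigma\,(\tau-\mathbf 1\{y\le\hat q_\tau\})\big].$$
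Take the $\hat V(\phi)$ whose first entry is largest in modulus. Let $\bar b$ be its last $p-1$ entries divided by the first.

- **Step 5.** With $h=n^{-1/2}$, compute $\hat D=\max_\pm\|\check b_{\tau\pm t_n}-\check b_\tau\|$. Set $\hat b=\bar b$ if $\hat D>t_n^3$, and $\hat b=\check b_\tau$ otherwise. Obtain $\hat\theta$ from $\hat b$ by (2).

*Remark 1* Step 5 does not test whether the coefficient functions are smooth, since very fine oscillations cannot be seen in the data. It tests whether the index turns, and turning certifies the smoothness that Step 4 needs (Lemma 2). The procedure is designed to establish the rate. It uses $M$ and exhaustive searches, and we make no claim about its behavior in small samples.

## 3 Asymptotic properties

Let $\mathcal P_0$ be the class of laws that satisfy conditions A.1–A.4 of the Appendix. Let $\mathcal P\subset\mathcal P_0$ consist of those that also satisfy A.5, the smoothness of the conditional density in $y$. The constants $\delta$ and $\eta$ are taken sufficiently small in terms of $(M,p,d)$.

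**Theorem 1** *There is a constant $C$, depending only on $(M,p,d)$ and the fixed ingredients of the procedure, such that for all $n\ge4$,*

$$\sup_{P\in\mathcal P}\mathrm E_P\|\hat\theta-\theta_\tau\|^2\le C/n.$$

The next result concerns the staircase estimator alone and does not use A.5. Write $\omega_s(v)=\sup_{|t-s|\le v}\|b_t-b_s\|$.

**Theorem 2** *Let $n^{-1/2}\le h\le n^{-1/4}$ and $a=\{\log n/(nh)\}^{1/2}$. For all sufficiently large $n$ and all $P\in\mathcal P_0$,*

$$\mathrm E_P\|\check b_\tau-b_\tau\|^2\le C\{h+\omega_\tau(Ca)\}^2. \tag{5}$$

*In particular, $h=(\log n/n)^{1/3}$ gives $\sup_{P\in\mathcal P_0}\mathrm E_P\|\check b_\tau-b_\tau\|^2\le C(\log n/n)^{2/3}$.*

The rate in Theorem 1 is optimal, and neither the continuum of levels nor the regularity of the design can simply be removed. For a class $\mathcal C$ of laws, let $R_n(\mathcal C)=\inf_T\sup_{P\in\mathcal C}\mathrm E_P\|T-\theta_\tau\|^2$, where the infimum is over all estimators.

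**Theorem 3** *Let $M$ be sufficiently large in terms of $(p,d,\tau)$.*

*(a) $R_n(\mathcal P)\ge c/n$ for some $c>0$.*

*(b) Let $\mathcal S\subset(0,1)$ be a finite set containing $\tau$. Enlarge $\mathcal P$ to $\mathcal P_{\mathcal S}$ by requiring (1) only for $t\in\mathcal S$. Then $\inf_nR_n(\mathcal P_{\mathcal S})>0$, even if the design is known to be uniform on $\mathcal D$.*

*(c) Enlarge $\mathcal P$ to $\mathcal P'$ by dropping the differentiability in A.3. Then $\inf_nR_n(\mathcal P')>0$, even if the index is known to be the same at all levels.*

*Remark 2* We do not know whether the exponent $1/3$ is optimal over $\mathcal P_0$, or how little design smoothness suffices in Theorem 1. The theorems concern rates, and we do not derive a limit distribution.

## 4 Variable selection

Let $\mathcal A_\tau=\{k:\theta_{\tau,k}\ne0\}$ be the set of index variables that are active at level $\tau$. A variable outside $\mathcal A_\tau$ may be active at arbitrarily close levels. Put $\hat{\mathcal A}=\{k:|\hat\theta_k|>\lambda_n\}$.

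**Theorem 4** *For every $P\in\mathcal P$ with $\min_{k\in\mathcal A_\tau}|\theta_{\tau,k}|\ge2\lambda_n$,*

$$\Pr(\hat{\mathcal A}\ne\mathcal A_\tau)\le C/(n\lambda_n^2).$$

*Hence selection is uniformly consistent over these laws whenever $\sqrt n\lambda_n\to\infty$.*

The hypotheses in the proof of Theorem 3 differ in whether $X_2$ is active. Thus coefficients of order $n^{-1/2}$ cannot be selected consistently. If the model is assumed at finitely many levels only, even a small fixed coefficient cannot be selected with uniform consistency.

## 5 Examples

Let $Q_0$ be the standard normal or standard Cauchy quantile function, shifted so that $Q_0(\tau)=0$. Put $q_t(x,z)=Q_0(t)+r_t(x,z)$, where $r_t$ has the form (1) with a continuous index path. Suppose that $r_t$ and its first three $t$-derivatives are continuous in $t$ and bounded by one on $\mathcal D$. Since $Q_0'\ge\sqrt{2\pi}$, $q_t$ is a quantile function, and A.1, A.2 and A.5 hold with $M$ depending only on $\tau$. With a uniform design, both examples below also satisfy A.3 and A.4 for a fixed $M$.

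*Example 1 (slow turning)* Let $k$ and its three continuous derivatives be bounded by one. For $0<\epsilon\le1$, take

$$r_t=\{v+k(v/\epsilon)/10\}/3,\qquad v=x_1+\epsilon(t-\tau)x_2.$$

The index turns at speed $\epsilon$, and the link may have oscillations of fixed size at scale $\epsilon$. These links have no common modulus of continuity. Theorem 1 is uniform in $k$ and $\epsilon$, including sequences such as $\epsilon=n^{-0.45}$.

*Example 2 (a rough link and a changing active set)* Let $k$ be any Borel function with $|k|\le1$, and take

$$r_t=\{x_1+(t-1/2)_+^4x_2+(1/2-t)_+^4k(x_1)\}/12.$$

Below the median the link may be nowhere continuous. Above the median the index turns and $X_2$ is active.

## Appendix

Fix $M\ge10$, and let $e_1$ be the first coordinate vector of $\mathbb R^p$. The conditions are required at every point of $\mathcal D$, for one version of $F$.

- **A.1** $|q_\tau|\le1$. On $[-2,2]$, $F(\cdot|x,z)$ has a density $f(\cdot|x,z)$ with values in $[1/M,M]$.
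- **A.2** Model (1) holds for every $t$ in the interval $\mathcal T=\{F(y|x,z):|y|<2,\ (x,z)\in\mathcal D\}$. Each $g_t$ is Borel, and so is $t\mapsto\theta_t$.
- **A.3** The design has a density $\pi$ on $\mathcal D$ with values in $[1/M,M]$. Its partial derivatives of order at most $m=p+d-1$ are continuous and bounded by $M$.
- **A.4** There are unknown $u_-,u_+\in[-1/4,1/4]$ such that $q_\tau(x,z^0)-q_\tau(x',z^0)\ge1/M$ whenever $\|x-u_+e_1\|\le1/M$ and $\|x'-u_-e_1\|\le1/M$.
- **A.5** On $[-2,2]$, $f(\cdot|x,z)$ has two continuous derivatives bounded by $M$.

*Remark 3* The numerical ranges fix the location and scale of the variables. No moments are needed, and nothing is assumed outside $\mathcal D$. Condition A.2 is satisfied when the model holds at all levels. Condition A.4 is a quantitative form of the usual requirements that the link be nonconstant and that $X_1$ be active. If $\pi$ is known, we replace $\chi(\hat\pi_i)$ by $1/\pi$, and the derivatives in A.3 are not needed.

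Constants $c_0,C_0$ depend only on $(M,p,d)$. Constants $c,C$ may also depend on $\delta$, $\eta$ and the other fixed ingredients. All of them may change from line to line. We take $\delta\le1/(10M)$ and $\eta\le1/2$, and reduce them further below. We may assume that $n$ is large, because the loss is bounded.

We first record some elementary facts. By A.1, for $|y|<2$,

$$q_t(x,z)\le y\iff F(y|x,z)\ge t,\qquad q_t(x,z)\ge y\iff F(y|x,z)\le t. \tag{6}$$

Let $\iota=1/(4M^2)$ and $\mathcal I=[\tau-\iota,\tau+\iota]\subset\mathcal T$. On $\mathcal I$, the map $t\mapsto q_t$ is $M$-Lipschitz, and under A.5 it has three derivatives bounded by $C_0$. Thus, for $t\in\mathcal I$, we have $|q_t|\le5/4$, and A.4 holds for $q_t$ with gap $1/(2M)$.

In particular, the index of $u_+e_1$ is not attained on the ball around $u_-e_1$. This forces $|u_+-u_-|\theta_{t,1}>1/M$, so

$$\theta_{t,1}\ge2/M,\qquad\|b_t\|\le M/2\qquad(t\in\mathcal I).$$

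Let $\sin(t,t')$ be the sine of the angle between $\theta_t$ and $\theta_{t'}$. For a suitable sign, $\|\theta_t\pm\theta_{t'}\|\le\sqrt2\sin(t,t')$. Therefore

$$t\in\mathcal I,\ \sin(t,t')\le1/M\quad\Longrightarrow\quad\theta_{t',1}\ne0,\ \ \|b_{t'}-b_t\|\le C_0\sin(t,t'). \tag{7}$$

Finally, $\sup_{z\in\mathcal Z_1}|\beta^Tz|=\|\beta\|_1$.

**Lemma 1** *For $t\in\mathcal I$ and $\phi\in\Phi$, the vector $V_t(\phi)=\iint\nabla\phi\,\nu\,q_t\,dx\,dz$ is a multiple of $(1,b_t^T)^T$. For some $\phi\in\Phi$, its first entry is at least $1/(2M)$ for all $t\in\mathcal I$. The path $b_t$ is unique and $C$-Lipschitz on $\mathcal I$, and under A.5 it has three derivatives bounded by $C$.*

*Proof* If $v\perp\theta_t$, then $q_t$ is constant on each line of direction $v$ inside $\mathcal B$, and $v^T\nabla\phi$ integrates to zero along almost every such line. Hence $v^TV_t(\phi)=0$.

Take $\phi=\psi^\delta_{jk}\kappa$ with $u_+\in I_j$ and $u_-\in I_k$. Since $\nu$ has mean $z^0$, the first entry of $V_t(\phi)$ is the difference of two weighted means of $q_t(\cdot,z^0)$, taken inside the two balls of A.4. It is therefore at least $1/(2M)$. So $b_t$ is a ratio of linear functionals of $q_t$ whose denominator is bounded below, and it inherits the regularity of $t\mapsto q_t$. □

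Write $\Delta_v$ for the forward difference with step $v$.

**Lemma 2** *Let $s,t\in\mathcal I$. Let $k=1$, or let $k=3$ and assume A.5. Then*

$$\|\Delta_v^kG_s(u)\|_1\le C_0|t-s|^k\qquad\text{for }|u|\le1/2,\ 0\le v\le c_0\|b_t-b_s\|.$$

*Proof* Suppose $b_t\ne b_s$. By continuity there are distinct levels $t_1,\dots,t_k$ between $s$ and $t$ with $\|b_{t_i}-b_s\|\ge\|b_t-b_s\|/2$. Lagrange's formula in the level gives

$$q_s=\sum_{i=1}^k\lambda_iq_{t_i}+R\quad\text{on }\mathcal D,$$

where the $\lambda_i$ do not depend on $(x,z)$ and $|R|\le C_0|t-s|^k$.

Put $w_i=v(b_s-b_{t_i})/\|b_s-b_{t_i}\|^2$. Translating $x$ by $(-b_{t_i}^Tw_i,w_i)$ leaves $q_{t_i}$ unchanged and adds $v$ to the argument of $G_s$. Each of these translations has length at most $1/6$ if $c_0$ is small. Apply the product of the $k$ corresponding difference operators at $x=ue_1$. It annihilates every $q_{t_i}$, so $|\Delta_v^kG_s(u)^Tz|\le2^k\sup|R|$ for all $z\in\mathcal Z_1$. □

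**Lemma 3** *Let $|y|<2$, $z\in\mathcal Z_1$ and $S\subset\{\|x\|\le1/2\}$. Let $J$ be the convex hull of $\{F(y|x,z):x\in S\}$. Then, for $t,t'\in J$,*

$$\sin(t,t')\le2\sup_{x,x'\in S}|\theta_t^T(x-x')|.$$

*Proof* Suppose $t<t'$. The other case follows by reversing the inequalities. Choose $x,x'\in S$ with $F(y|x,z)\le t<t'\le F(y|x',z)$. If the claim fails, there is a $v\perp\theta_{t'}$ with $\|v\|\le1/2$ and $\theta_t^T(x'+v)=\theta_t^Tx$. At the point $x''=x'+v\in\mathcal B$, (1) and (6) give

$$q_t(x'',z)=q_t(x,z)\ge y\ge q_{t'}(x',z)=q_{t'}(x'',z).$$

By (6), $t'\le F(y|x'',z)\le t$, a contradiction. □

Call a random variable $\xi\ge0$ *regular* if $\Pr(\xi>v/\sqrt n)\le Ce^{-cv^2}$ for all $v\ge0$. Then $\mathrm E\xi^2\le C/n$.

**Lemma 4** *Let $\mathcal D_0=\{\|x\|\le1/2\}\times\mathcal Z_{1/2}$. With probability at least $1-n^{-2}$, we have $|\chi(\hat\pi_1)\pi-1|\le Cn^{-1/5}$ on $\mathcal D_0$. If $\varphi$ is fixed, bounded by $C$ and zero for $(x,z)\notin\mathcal D_0$, then $|\hat L_2\varphi-L\varphi|$ is regular.*

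*Proof* By A.3, the kernel estimates have bias and variance at most $Cn^{-1/2}$ on $\mathcal D_0$. The first claim follows from Bernstein's inequality on a grid of polynomial size and the Lipschitz continuity of the kernel.

A second-order Taylor expansion gives $|\mathrm E\chi(\hat\pi_3)-1/\pi|\le Cn^{-1/2}$. Hence $|\mathrm E\hat L_2\varphi-L\varphi|\le Cn^{-1/2}$. Given block 3, Hoeffding's inequality controls the deviation of $\hat L_2\varphi$ from its conditional mean. Changing one observation in block 3 changes $\hat\pi_3$ by at most $C/n$ in $L^1$, and so changes that conditional mean by at most $C/n$. The bounded differences inequality completes the proof. □

In the next two lemmas, $|s-\tau|\le\iota/2$, and $h$ and $a$ are as in Theorem 2. For $\vartheta\in\Theta_n$, define

$$R_j=\{x:u\in I_j,\ \|w\|\le\delta\},\qquad \Omega=\max_{j\in\mathcal J_h}\ \sup_{x,x'\in R_j,\ z\in\mathcal Z_1}|q_s(x,z)-q_s(x',z)|\le5/2.$$

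Each cell $R_j$ lies in $\{\|x\|\le1/2\}$, and $K_j$ is a probability density on it.

**Lemma 5** *There is an event $\mathcal E$, determined by blocks 1 and 2, with $\Pr(\mathcal E)\ge1-Cn^{-2}$, on which the following holds. For all $\vartheta\in\Theta_n$, $j\in\mathcal J_h$ and $z\in\mathcal Z_\eta$, with $r=C_0\eta\Omega+Ca$,*

$$\inf_{R_j}q_s(\cdot,z)-r\le\hat y_j(z)\le\sup_{R_j}q_s(\cdot,z)+r, \tag{8}$$

*and*

$$\Big|\iint K_j\nu\,\{F(\hat y_j(z)|x,z)-s\}\,dx\,dz\Big|\le Cn^{-1/5}. \tag{9}$$

*Proof* Condition on block 1. The averages in Step 1, over all grid values of $(\vartheta,j,\beta,\alpha)$, are polynomially many. Their summands and variances are bounded by $C/h$. By Bernstein's inequality, all of them are within $Ca$ of their means with probability at least $1-n^{-2}$. Let $\mathcal E$ be the intersection of this event with the event in Lemma 4.

The mean of the first average in Step 1 is

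$$\Psi(\beta)=\int_{\mathcal Z_1}\!\int K_j\,\pi\,z\,\{F(\beta^Tz|x,z)-s\}\,dx\,dz.$$

By A.1 and A.3, if $\|\beta\|_1,\|\beta'\|_1\le2$ then

$$(\beta-\beta')^T\{\Psi(\beta)-\Psi(\beta')\}\ge c_0\|\beta-\beta'\|^2.$$

Fix $x\in R_j$ and let $\beta'$ be the grid point nearest to $G_s(x_1+b_s^Tw)$. Then $\|\Psi(\beta')\|\le C_0\Omega+C/n$. By the definition of $\hat\beta_j$, $\|\Psi(\hat\beta_j)\|\le C_0\Omega+Ca$. Therefore

$$\|\hat\beta_j-G_s(x_1+b_s^Tw)\|_1\le C_0\Omega+Ca\qquad(x\in R_j). \tag{10}$$

The mean of the second average is

$$H(\alpha)=\iint K_j\,\nu\,\chi(\hat\pi_1)\,\pi\,\{F(\alpha+\hat\beta_j^Tz|x,z)-s\}\,dx\,dz.$$

By A.1, $H(-4)\le-c$ and $H(4)\ge c$. Hence $\hat\alpha_j$ exists, $H(\hat\alpha_j)\ge-Ca$ and $H(\hat\alpha_j-1/n)\le Ca$.

The first of these inequalities gives a point $(x,z)\in R_j\times\mathcal Z_\eta$ with $F(\hat y_j(z)|x,z)\ge s-Ca$. At that point, $\hat y_j(z)\ge q_s(x,z)-Ca$. By (10), moving $z$ within $\mathcal Z_\eta$ changes $\hat y_j(z)-q_s(x,z)$ by at most $2\eta(C_0\Omega+Ca)$. This proves the left half of (8). The second inequality gives the right half in the same way.

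For small $\eta$, (8) gives $|\hat y_j|\le3/2$. Since $F$ is Lipschitz in $y$ on $[-2,2]$, we get $|H(\hat\alpha_j)|\le Ca$. Now (9) follows from the first claim of Lemma 4. □

Let $\Gamma(\vartheta)$ be (4) with $L$ in place of $\hat L_2$. The next lemma is the main step.

**Lemma 6** *If $\delta$ and $\eta$ are sufficiently small, then on $\mathcal E$, for all $\vartheta\in\Theta_n$,*

$$c\|\vartheta-b_s\|-C\epsilon_s\le\|\Gamma(\vartheta)\|\le C\|\vartheta-b_s\|+C\epsilon_s,\qquad\epsilon_s=h+\omega_s(Ca).$$

*Proof* We first bound the directions met at the vertical steps, then prove the conservation law, and finally sum along the staircase.

*(i) Directions at the steps.* Put $\ell=2h+2\delta\|\vartheta-b_s\|$. On two adjacent cells, $x_1+b_s^Tw$ ranges over a subinterval of $[-1/2,1/2]$ of length at most $\ell$. By Lemma 2 with $k=1$, any $t\in\mathcal I$ with $\|b_t-b_s\|\ge\ell/c_0$ satisfies $|t-s|\ge\Omega/C_0$.

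Let $t^*=2Mr$. For small $\eta$ and large $n$ we have $t^*\le\iota/2$. Also, according to which term of $r$ is larger, either $t^*<\Omega/C_0$ or $t^*\le Ca$. In both cases,

$$\omega_s(t^*)\le C_0\ell+\omega_s(Ca). \tag{11}$$

Let $S=R_j\cup R_{j+1}$ and $z\in\mathcal Z_\eta$, and let $y$ lie between $\hat y_j(z)$ and $\hat y_{j+1}(z)$. By (8), $S$ contains a point where $q_s\le y+2r$ and a point where $q_s\ge y-2r$. At these points $F(y|x,z)$ is at least $s-t^*$ and at most $s+t^*$, respectively. So the interval $J$ of Lemma 3 contains a level $t_0$ with $|t_0-s|\le t^*$. For every $t\in J$, that lemma gives

$$\sin(t_0,t)\le2\{\ell+2\delta\,\omega_s(t^*)\}.$$

The right side is at most $1/M$ for small $\delta$ and large $n$. By (7) and (11),

$$\theta_{t,1}\ne0\quad\text{and}\quad\|b_t-b_s\|\le\Lambda:=C_0\{\ell+\omega_s(Ca)\}. \tag{12}$$

Let $\mathcal T^*$ be the largest subinterval of $\mathcal T$ that contains $s$ and on which (12) holds. It contains $[s-t^*,s+t^*]$, and hence $J$. We have shown that

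$$F(y|x,z)\in\mathcal T^*\quad\text{if }x\in R_j\cup R_{j+1}\text{ and }y\text{ lies between }\hat y_j(z)\text{ and }\hat y_{j+1}(z). \tag{13}$$

*(ii) The conservation law.* Write $F(y|u,w,z)$ in the coordinates $(u,w)$, whose Jacobian is one. On $\mathcal T^*$, put $B(t)=\int_s^t(b_{t'}-\vartheta)\,dt'$. Fix $|y|<2$, $z\in\mathcal Z_\eta$, and $u<u'$ in the union of the intervals $I_j$, $j\in\mathcal J_h$. Suppose that $F(y|u,w,z)$ and $F(y|u',w,z)$ belong to $\mathcal T^*$ for all $\|w\|\le\delta$. Nothing is assumed between $u$ and $u'$. We claim that

$$\int_u^{u'}\!\!\int\nabla\kappa(w)F(y|v,w,z)\,dw\,dv=\int\kappa(w)\big\{B(F(y|u,w,z))-B(F(y|u',w,z))\big\}\,dw. \tag{14}$$

Write $F=\int_0^1N_t\,dt$, where $N_t(v,w)=\mathbf 1\{F(y|v,w,z)\ge t\}$. If $t\notin\mathcal T$, then $N_t$ is constant. If $t\in\mathcal T$ and $\theta_{t,1}=0$, then $N_t$ does not depend on $v$, and $N_t(u,\cdot)$ is constant because $t\notin\mathcal T^*$. In both cases $N_t$ contributes zero to the left side of (14), since $\int\nabla\kappa=0$.

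For the other levels, (2) and (6) show that $N_t$ is a bounded Borel function of $v+(b_t-\vartheta)^Tw$. Therefore $w\mapsto\int_u^{u'}N_t(v,w)\,dv$ is Lipschitz, with gradient $(b_t-\vartheta)\{N_t(u',w)-N_t(u,w)\}$ almost everywhere. Integration by parts gives

$$\int_u^{u'}\!\!\int\nabla\kappa\,N_t\,dw\,dv=(b_t-\vartheta)\int\kappa(w)\{N_t(u,w)-N_t(u',w)\}\,dw.$$

The right side vanishes unless $t\in\mathcal T^*$. Integrating over $t$ proves (14).

*(iii) Summation.* For small $\delta$, the cells whose intervals contain $u_\pm$ lie in the balls of A.4. By (8) and $\|\hat\beta_j\|_1\le2$, for small $\eta$ and all $z\in\mathcal Z_\eta$,

$$\hat y_{j_+}(z)-\hat y_{j_-}(z)\ge\frac1{2M}-2r-4\eta\ge\frac1{4M}. \tag{15}$$

Suppose $j_-<j_+$. The other case is its mirror image. Then $\gamma(\cdot,z)$ is nondecreasing. It equals $\hat y_{j_-}(z)$ on $I_{j_-}$ and $\hat y_{j_+}(z)$ on $I_{j_+}$. If it jumps between $I_j$ and $I_{j+1}$, both of its values there lie in $[\hat y_j(z),\hat y_{j+1}(z)]$.

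The trapezoid $\psi^h_{j_-j_+}$ is the average of $\mathbf 1_{[u,u']}$ over independent uniform $u\in I_{j_-}$ and $u'\in I_{j_+}$. Split $[u,u']$ at the jumps of $\gamma$. By (13), the identity (14) applies to every piece. Suppressing $w$ and $z$, the sum of its right sides is

$$\int\kappa\Big[B(F(\gamma(u)|u))-B(F(\gamma(u')|u'))+\sum_{\text{jumps }v}\big\{B(F(\gamma(v+)|v))-B(F(\gamma(v-)|v))\big\}\Big]dw.$$

Averaging this over $u$, $u'$ and $z\sim\nu$ gives $\Gamma(\vartheta)$.

Let $A_1$ be the corresponding average of $\sum_v\{F(\gamma(v+)|v)-F(\gamma(v-)|v)\}$. Let $A_2$ be that of $F(\gamma(u)|u)-F(\gamma(u')|u')$. Every term in $A_1$ is nonnegative, so A.1 and (15) give $1/(4M^2)\le A_1\le4M$. By (9), $|A_2|\le Cn^{-1/5}$. By (12), the function $B(t)-(b_s-\vartheta)t$ is $\Lambda$-Lipschitz on $\mathcal T^*$. Consequently,

$$\|\Gamma(\vartheta)-(A_1+A_2)(b_s-\vartheta)\|\le\Lambda(A_1+1)\le C_0\delta\|\vartheta-b_s\|+C_0\epsilon_s.$$

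The constant $C_0$ does not depend on $\delta$. Choosing $\delta$ with $C_0\delta\le1/(8M^2)$ proves the lemma. □

*Proof of Theorem 2* With $c$ as in Lemma 6, let

$$\xi_s=\max_{\vartheta\in\Theta_n}\Big(\|\hat\Gamma(\vartheta)-\Gamma(\vartheta)\|-\frac c2\|\vartheta-b_s\|\Big)_+.$$

The integrands in (4) are bounded by $C$, and they are fixed given blocks 1 and 2. By Lemma 4,

$$\Pr(\xi_s>v/\sqrt n)\le C\sum_{\vartheta\in\Theta_n}\exp\{-c'(v^2+n\|\vartheta-b_s\|^2)\}\le Ce^{-c'v^2}$$

for some $c'>0$, because the lattice has mesh $n^{-1/2}$. Thus $\xi_s$ is regular.

Compare $\check b_s$ with the lattice point nearest to $b_s$. On $\mathcal E$, Lemma 6 gives

$$\frac c2\|\check b_s-b_s\|-C\epsilon_s-\xi_s\le\|\hat\Gamma(\check b_s)\|\le Cn^{-1/2}+C\epsilon_s+\xi_s.$$

Since $h\ge n^{-1/2}$, it follows that

$$\|\check b_s-b_s\|\le C\{h+\omega_s(Ca)+\xi_s\}. \tag{16}$$

The loss is bounded off $\mathcal E$, so (5) follows. By Lemma 1, $\omega_\tau(Ca)\le Ca$. The choice $h=(\log n/n)^{1/3}$ gives $a=h$, which proves the last assertion. □

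*Proof of Theorem 1* Here $h=n^{-1/2}$ and $a=n^{-1/4}(\log n)^{1/2}$. Let $s$ range over $\{\tau-t_n,\tau,\tau+t_n\}$, and put $D=\max_\pm\|b_{\tau\pm t_n}-b_\tau\|$.

By Lemma 1 and Taylor's formula, $\|b'_\tau\|+t_n\|b''_\tau\|\le C(D/t_n+t_n^2)$. Hence $\|b_t'\|\le C(D+t_n^3)/t_n$ for $|t-\tau|\le2t_n$. Since $a/t_n=n^{-0.12}(\log n)^{1/2}\to0$,

$$\omega_s(Ca)\le C(a/t_n)(D+t_n^3). \tag{17}$$

Outside an event of probability $Cn^{-2}$, (16) holds at all three levels, with $\xi_s\le C(\log n/n)^{1/2}$. Because $t_n^3=n^{-0.39}$, it follows that $|\hat D-D|\le o(1)(D+t_n^3)$, uniformly over $\mathcal P$. For large $n$, therefore, $\hat D\le t_n^3$ implies $D\le2t_n^3$, and $\hat D>t_n^3$ implies $D\ge t_n^3/2$.

In the first case, (17) gives $\omega_\tau(Ca)\le Cn^{-0.51}(\log n)^{1/2}$. By (16),

$$\|\check b_\tau-b_\tau\|\le C(n^{-1/2}+\xi_\tau). \tag{18}$$

It remains to study $\bar b$ for laws with $D\ge t_n^3/2$. For each of the three levels $s$, another of them, $t$, satisfies $\|b_t-b_s\|\ge t_n^3/4$ and $|t-s|\le2t_n$. By Lemma 2, $\|\Delta_v^3G_s\|_1\le Ct_n^3$ for $v\le ct_n^3$. For an integer $N$, the operator $\Delta_{Nv}^3$ is a sum of $N^3$ translates of $\Delta_v^3$. Hence, for $|u|\le0.45$ and $0\le v\le h_n$,

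$$\|\Delta_v^3G_s(u)\|_1\le Ct_n^3(h_n/t_n^3)^3=Cn^{-0.318}.$$

We now use the theorem of Whitney (1959). It states that a bounded function on a compact interval is uniformly within a universal multiple of the supremum of its third differences from some quadratic polynomial. Apply it to each interval of Step 4 together with its two neighbors. The resulting quadratics are bounded there, so their coefficients are bounded. Rounding these coefficients and $b_s$ to the grids costs at most $C/(nh_n)$. Thus some $q\in\mathcal Q$ satisfies $\sup_{\mathcal D_1}|q-q_s|\le Cn^{-0.318}$.

For $q\in\mathcal Q$, the excess loss $\rho_s(Y-q)-\rho_s(Y-q_s)$ is bounded in modulus by $|q-q_s|\le4$. Its conditional mean is $\int_{q_s}^q\{F(y|x,z)-s\}\,dy$, which lies between $(q-q_s)^2/(2M)$ and $M(q-q_s)^2/2$. Its variance is therefore at most a constant times its mean. Also, $\log|\mathcal Q|\le Ch_n^{-1}\log n$. Bernstein's inequality and a union bound give, with probability at least $1-Cn^{-2}$,

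$$\int_{\mathcal D_1}(\hat q_s-q_s)^2\le C\Big(n^{-0.636}+\frac{\log n}{nh_n}\Big)\le Cn^{-0.634}\log n=:r_n^2.$$

Let $\sigma=\partial_tq_t|_{t=\tau}=1/f(q_\tau|x,z)$. By A.5, the $L^2(\mathcal D_1)$ norm of $\hat\sigma-\sigma$ is at most $C(r_n/t_n+t_n^2)$. Moreover,

$$\hat q_\tau+\hat\sigma\{\tau-F(\hat q_\tau|x,z)\}-q_\tau=(\hat q_\tau-q_\tau)(1-\hat\sigma/\sigma)+O\{(\hat q_\tau-q_\tau)^2\}.$$

By the Cauchy–Schwarz inequality and Lemma 4, there is a regular variable $\zeta$ such that

$$\max_{\phi\in\Phi}\|\hat V(\phi)-V_\tau(\phi)\|\le C(r_n^2/t_n+r_nt_n^2)+\zeta\le Cn^{-1/2}+\zeta. \tag{19}$$

The last inequality holds because $r_n^2/t_n=Cn^{-0.504}\log n$ and $r_nt_n^2=Cn^{-0.577}(\log n)^{1/2}$.

If the right side of (19) is at most $1/(4M)$, then by Lemma 1 the selected $\hat V(\phi)$ has first entry at least $1/(4M)$ in modulus. Every $V_\tau(\phi)$ is a multiple of $(1,b_\tau^T)^T$, so $\|\bar b-b_\tau\|\le C(n^{-1/2}+\zeta)$. Otherwise we use the trivial bound $\|\hat\theta-\theta_\tau\|\le2$.

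The map $b\mapsto\theta$ in (2) is 1-Lipschitz. Together with (18), this gives

$$\|\hat\theta-\theta_\tau\|\le C(n^{-1/2}+\xi_\tau+\zeta)$$

outside an event of probability $Cn^{-2}$. Taking second moments completes the proof. □

*Proof of Theorem 3* Let $F_0$ be a logistic distribution function shifted so that $F_0(0)=\tau$. Put

$$k=\epsilon_0F_0(1-F_0),\qquad F_v=F_0-vk\qquad(|v|\le2).$$

Choose $\epsilon_0\in(0,1/4]$ so small that the $\tau$th quantile of every $F_v$ lies in $[-1,1]$. Each $F_v$ is a smooth distribution function with $F_v'/F_0'\in[1/2,3/2]$. Its $t$th quantile $y_t(v)$ is smooth, with positive derivatives in $t$ and in $v$.

For $0\le\epsilon\le1$, let $P_\epsilon$ have the uniform design density $\pi_0$ on $\mathcal D$ and the conditional distribution function $F_{x_1+\epsilon x_2}$. For large $M$, all of these laws belong to $\mathcal P$, with $u_\pm=\pm1/4$. The index of $P_\epsilon$ is proportional to $(1,\epsilon,0,\dots,0)^T$.

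We use Le Cam's inequality. If two mixtures of $n$-fold product laws have indices $\theta$ and $\theta'$ and total variation distance $\mathrm{TV}$, then the maximal risk is at least $\|\theta-\theta'\|^2(1-\mathrm{TV})/8$.

(a) We have $\chi^2(P_\epsilon,P_0)\le C\epsilon^2$. Take $\epsilon$ to be a small multiple of $n^{-1/2}$.

For (b) and (c), let $\varsigma(x_1)$ take independent fair signs on the intervals of a partition of mesh $1/N$. We shall construct laws $P^\varsigma$ with index $e_1$ whose joint density at $(x,z,y)$ depends on $\varsigma$ only through $\varsigma(x_1)$, and averages to the density of $P_\epsilon$ for a fixed $\epsilon>0$.

The density of $\mathrm E_\varsigma(P^\varsigma)^{\otimes n}$ then equals that of $P_\epsilon^{\otimes n}$ on all samples in which no two values of $X_1$ share an interval. So the total variation distance is at most $Cn^2/N$. Letting $N\to\infty$ gives a positive lower bound that does not depend on $n$.

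(c) Let $P^\varsigma$ have design density $\pi_0\{1+\varsigma(x_1)x_2/2\}$, which integrates to one by symmetry in $x_2$. Let its conditional distribution function be $F_{x_1+\varsigma(x_1)/10}$. For large $M$ this law belongs to $\mathcal P'$, and its index is $e_1$ at all levels. The average joint density is $\pi_0\{F_0'-(x_1+x_2/20)k'\}$, which is the density of $P_{1/20}$.

(b) Choose $v_0\in(0,1/10]$ so small that the $2|\mathcal S|$ points $y_t(x_1\pm v_0)$, $t\in\mathcal S$, are distinct for every $|x_1|\le1$. By compactness they are uniformly bounded and uniformly separated. A sum of translated bumps gives a function $A(y,x_1)$ with

$$A(y_t(x_1\pm v_0),x_1)=\pm1\qquad(t\in\mathcal S).$$

It has a fixed compact support in $y$ and uniformly bounded $y$-derivatives up to order three. Define

$$F^\pm(y|x)=F_{x_1\pm v_0}(y)-\epsilon x_2k(y)\{1\mp A(y,x_1)\}.$$

For sufficiently small $\epsilon>0$, depending on $\mathcal S$, these are strictly increasing distribution functions that satisfy A.1 and A.5. For $t\in\mathcal S$, the $t$th quantile of $F^\pm$ is $y_t(x_1\pm v_0)$.

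Let $P^\varsigma$ have the uniform design and the conditional distribution function $F^{\varsigma(x_1)}$. Its quantiles at the levels in $\mathcal S$ depend on $x_1$ only, and A.4 holds. So $P^\varsigma\in\mathcal P_{\mathcal S}$, with index $e_1$. Finally, $(F^++F^-)/2=F_{x_1+\epsilon x_2}$, as required. □

*Proof of Theorem 4* If $\|\hat\theta-\theta_\tau\|<\lambda_n$, then $\hat{\mathcal A}=\mathcal A_\tau$. Apply Markov's inequality and Theorem 1. □

## References

Balabdaoui, F., Henzi, A., Looser, L. (2023). Estimation and convergence rates in the distributional single index model. arXiv:2310.13973.

Chaudhuri, P., Doksum, K., Samarov, A. (1997). On average derivative quantile regression. *The Annals of Statistics*, *25*, 715–744.

Chernozhukov, V., Fernández-Val, I., Galichon, A. (2010). Quantile and probability curves without crossing. *Econometrica*, *78*, 1093–1125.

Delyon, B., Portier, F. (2016). Integral approximation by kernel smoothing. *Bernoulli*, *22*, 2177–2208.

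Diaconis, P., Shahshahani, M. (1984). On nonlinear functions of linear combinations. *SIAM Journal on Scientific and Statistical Computing*, *5*, 175–191.

Jiang, R., Yu, K. (2023). No-crossing single-index quantile regression curve estimation. *Journal of Business & Economic Statistics*, *41*, 309–320.

Kong, E., Xia, Y. (2012). A single-index quantile regression model and its estimation. *Econometric Theory*, *28*, 730–768.

Li, J., Lv, J. (2018). High-dimensional varying index coefficient quantile regression model. arXiv:1809.00826.

Li, K.-C., Duan, N. (1989). Regression analysis under link violation. *The Annals of Statistics*, *17*, 1009–1052.

Lions, P.-L., Perthame, B., Tadmor, E. (1994). A kinetic formulation of multidimensional scalar conservation laws and related equations. *Journal of the American Mathematical Society*, *7*, 169–191.

Ma, S., He, X. (2016). Inference for single-index quantile regression models with profile optimization. *The Annals of Statistics*, *44*, 1234–1268.

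Na, S., Yang, Z., Wang, Z., Kolar, M. (2019). High-dimensional varying index coefficient models via Stein's identity. *Journal of Machine Learning Research*, *20*(152), 1–44.

Robins, J. M., Ritov, Y. (1997). Toward a curse of dimensionality appropriate (CODA) asymptotic theory for semi-parametric models. *Statistics in Medicine*, *16*, 285–319.

Ruud, P. A. (1986). Consistent estimation of limited dependent variable models despite misspecification of distribution. *Journal of Econometrics*, *32*, 157–187.

Shah, R. D., Peters, J. (2020). The hardness of conditional independence testing and the generalised covariance measure. *The Annals of Statistics*, *48*, 1514–1538.

Stoker, T. M. (1986). Consistent estimation of scaled coefficients. *Econometrica*, *54*, 1461–1481.

Whitney, H. (1959). On bounded functions with bounded $n$th differences. *Proceedings of the American Mathematical Society*, *10*, 480–481.

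Wu, T., Yu, K., Yu, Y. (2010). Single-index quantile regression. *Journal of Multivariate Analysis*, *101*, 1607–1621.

Yang, Y., Tokdar, S. T. (2017). Joint estimation of quantile planes over arbitrary predictor spaces. *Journal of the American Statistical Association*, *112*, 1107–1120.

Zhao, W., Zhang, R., Lv, Y., Liu, J. (2017). Quantile regression and variable selection of single-index coefficient model. *Annals of the Institute of Statistical Mathematics*, *69*, 761–789.
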